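# Worst-Case SINR Loss of Projection Filters: An Asymptotic 16/25 Ceiling and the Optimal Training Size of the Low Rank Adaptive Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Low Rank (LR) adaptive filter applies the same estimated orthogonal projector to every steering vector. We ask what fraction of the optimal Signal to Interference plus Noise Ratio (SINR) such a projector can guarantee, in the mean, over all steering vectors and all disturbances made of white noise and interference of rank at most $r$. For $K$ Gaussian snapshots of size $m$, with $m/K\to c\in(0,\infty)$ and $r=o(m)$, we obtain the limiting guarantee of the LR filter in closed form. It peaks at $K=m/2$, where it equals $16/25$, and further data lower it. In the same regime, no estimated projector beats the LR filter trained on $\min(K,m/2)$ snapshots, and $16/25$ cannot be exceeded even if the covariance matrix is known. For a known covariance matrix and randomized projectors, we also find the asymptotically exact best guarantee for all $r\le m/4$, and show that its reciprocal is $\log_2\frac{m}{m-r}+O(1)$ for every rank.

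## I. Introduction

When an array observes LR interference in white noise, a common practice is to replace the inverse covariance matrix in the optimal filter by the projector onto the estimated noise subspace [1], [2]. The attraction of this LR filter, or eigencanceler, is its fast training. Sample matrix inversion needs about $2m$ snapshots to come within 3 dB of the optimum [3]. The LR filter needs about $2r$, provided that the interference is strong and the steering vector is orthogonal to it [1], [4], [5].

Combernoux, Pascal, Ginolhac and Lesturgie [6] used Random Matrix Theory (RMT) to remove the orthogonality assumption, and described a performance break when the target approaches a jammer. This raises a further question. How deep can the break be, and is it caused by the shortage of data or by the use of a projector?

Earlier work addresses other questions. Wage and Buck [7] studied how a related subspace beamformer depends on $K$ for one interferer. Yang, McKay and Couillet [8] optimized eigenvalue weights for a given spiked scenario. Donoho and Ghorbani [9] obtained the closest worst-case result. It concerns invertible covariance estimates with a fixed number of spikes, and the adverse vector may depend on the data. Cheng, Chen and Song [10] recently gave local minimax bounds over all beamformers, for fixed $m$ and $K\to\infty$. An optimal number of snapshots is known for the Hung–Turner projection [11], but there each new snapshot removes one more dimension, whereas here the rank stays fixed. To our knowledge, the best guarantee of a projector has not been studied.

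We prove three kinds of results. First, for $r=o(m)$ and $m/K\to c\in(0,\infty)$, we determine the worst case of the LR filter, with no separation condition and no bound on the jammer powers. Second, in the same regime, we show that this filter is optimal among all projectors that do not depend on the steering vector, once the snapshots in excess of $m/2$ are discarded. Third, we measure the cost of the projector constraint alone, by letting the covariance matrix be known and the rank be large.

Section II sets up the problem and Section III gathers the tools. Section IV states the results, which Section V evaluates for a jamming application. The proofs are in the Appendix.

*Notations:* $(\cdot)^H$ is the conjugate transpose, $\|\cdot\|$ the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the order of Hermitian matrices. A projector is always an orthogonal projector. QF stands for Quadratic Form, and $o_P(1)$ denotes convergence to zero in probability.

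## II. Problem Statement

### A. Data model

Let $1\le r\le m-1$ and $n=m-r$. With the noise power normalized to one, the covariance matrix belongs to
$$\mathcal R_{m,r}=\{R=I+C:\ C\succeq0,\ \operatorname{rank}C\le r\}.$$
Let $u_1,\dots,u_m$ be an orthonormal eigenbasis of $R$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m=1$. We write $\Pi$ for the projector onto the span of $u_1,\dots,u_r$, and $\Pi^\perp=I-\Pi$.

The secondary data are the columns of $X=R^{1/2}Y$, where $Y\in\mathbb C^{m\times K}$ has independent $\mathcal{CN}(0,1)$ entries. The sample covariance matrix $\hat R=XX^H/K$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ and eigenvectors $\hat u_i$.

### B. Adaptive filters

For a steering vector $a\neq0$, the optimal filter is $R^{-1}a$ and the LR filter is $\hat\Pi^\perp a$, where $\hat\Pi^\perp=\sum_{i>r}\hat u_i\hat u_i^H$.

More generally, a *projector rule* is a projector $P$, of any rank, that is a measurable function of $X$ and of independent auxiliary randomness. Its filter is $Pa$. As with $\hat\Pi^\perp$, the projector may not depend on $a$. Without this requirement every filter with nonzero gain on $a$ would be a projection filter, up to scale.

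### C. SINR loss

The SINR loss of the filter $Pa$ is
$$\rho=\frac{(a^HPa)^2}{(a^HPRPa)\,(a^HR^{-1}a)}\in[0,1],\tag{1}$$
with $\rho=0$ if $Pa=0$. Larger values are better. The *guarantee* of a rule and the best guarantee are
$$\Gamma(P)=\inf_{R\in\mathcal R_{m,r}}\ \inf_{a\ne0}\ \mathbb E\rho,\qquad V_K(m,r)=\sup_P\Gamma(P).$$
To remove the effect of estimation, we also let the law of the random projector depend on $R$:
$$V(m,r)=\inf_{R\in\mathcal R_{m,r}}\ \sup_{\text{law of }P}\ \inf_{a\neq0}\ \mathbb E\rho .$$
Clearly $V_K\le V$. The exact projector $\Pi^\perp$ guarantees nothing, since it cancels $a=u_1$.

## III. Random Matrix Theory Tools

### A. Preliminaries

The results on adaptive filters use the following regime.

**(As)** $m,K\to\infty$, $m/K\to c\in(0,\infty)$ and $1\le r=o(m)$.

Let $W=YY^H/K$ and $\ell=(1+\sqrt c)^2$. We use four classical facts.

**(F1)** Under (As), in probability, the empirical spectral law of $W$ converges to the Marčenko–Pastur law $\mu_c$, whose support ends at $\ell$, and $\|W\|\to\ell$ [12]. The Stieltjes transform of $\mu_c$ is
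$$g(z)=\int\frac{d\mu_c(s)}{s-z}=-\frac1{\zeta+c},\qquad z=(1+\zeta)\Big(1+\frac c\zeta\Big),\quad|\zeta|>\sqrt c.\tag{2}$$

**(F2)** If $r/K\to0$, then $\|\Pi W\Pi-\Pi\|\to0$ in probability [13].

**(F3)** If $e$ is a centered Gaussian vector and $e_0$ is fixed, then $\|e+e_0\|$ is stochastically larger than $\|e\|$ [14].

**(F4)** If $v$ is uniform on the unit sphere of $\mathbb C^d$ and $0\preceq M\preceq I$, then $v^HMv$ has mean $\operatorname{tr}M/d$ and variance at most $1/d$.

### B. Simple and structured quadratic forms

Take $r$ fixed and fixed spikes $\omega_i=\lambda_i-1>\sqrt c$. For bounded deterministic vectors, the simple QF $s_1^H\hat\Pi^\perp s_2$ behaves like $s_1^H\bar\Pi s_2$, where
$$\bar\Pi=I-\sum_{i\le r}\chi(\omega_i)u_iu_i^H,\qquad\chi(\omega)=\frac{1-c/\omega^2}{1+c/\omega};$$
see [15], [16].

Proposition 1 of [6] (the March 2015 version) states that the structured QF $s_1^H\hat\Pi^\perp B\hat\Pi^\perp s_2$ behaves like $s_1^H\bar\Pi B\bar\Pi s_2$. This cannot hold as stated, and we do not use it. For $B=I$ the structured QF is the simple one, while $\bar\Pi^2\ne\bar\Pi$. The denominator of (1) is instead governed by
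$$PRP=P+PCP.$$
The first term is linear in $P$, and it is the source of the ceiling proved below.

## IV. New Results

### A. Guarantee of adaptive projectors

Let $\varphi=(1+\sqrt5)/2$ and
$$\Psi(c)=\begin{cases}\dfrac{c}{1+c},&0<c\le\varphi,\\[3mm]\dfrac{4c^2(c-1)}{(c^2+c-1)^2},&c\ge\varphi.\end{cases}$$

***Proposition 1:*** Under (As), $\Gamma(\hat\Pi^\perp)\to\Psi(c)$.

*Proof:* See Appendix D.

On the second branch, $\Psi'$ has the sign of $(2-c)(c^2-c+1)$. Hence $\Psi$ increases up to $\Psi(2)=16/25$ and then decreases. Beyond $K=m/2$, more data lower the guarantee.

The reason is that the estimation error lets a fraction of about $c/\lambda$ of a strong jammer direction pass. This has the same order as the weight $1/\lambda$ given to that direction by $R^{-1}$, so the error supplies a weight that $\Pi^\perp$ lacks. That weight vanishes as $c\to0$.

***Proposition 2:*** Under (As), $V_K(m,r)\to\Psi(\max(c,2))$. The LR filter computed from $\min(K,\lceil m/2\rceil)$ of the snapshots attains this limit.

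*Proof:* See Appendix E.

### B. Guarantee of projectors when the covariance matrix is known

The function $\eta\mapsto(2-\eta)(\eta^2-\eta+1)/\eta^2$ decreases from $1$ to $0$ on $[1,2]$. For $\kappa\in[0,1]$, define $\eta\in[1,2]$ and $\Phi(\kappa)$ by
$$\kappa=\frac{(2-\eta)(\eta^2-\eta+1)}{\eta^2},\qquad\Phi(\kappa)=1-\frac{1+\eta^3}{(1+\eta^2)^2}.\tag{3}$$
Then $\Phi(0)=16/25$ and $\Phi\ge1/2$.

***Proposition 3:*** There is a sequence $\varepsilon_m\to0$ such that, for all $1\le r\le m/4$,
$$\Phi\Big(\frac r{m-r}\Big)\le V(m,r)\le\Phi\Big(\frac r{m-r}\Big)+\varepsilon_m .$$

*Proof:* See Appendix F.

For $r=o(m)$, the LR filter with $m/2$ snapshots therefore has the same limiting guarantee as the best projector designed with full knowledge of $R$. At large ranks the cost is logarithmic.

***Proposition 4:*** For all $1\le r\le m-1$,
$$\Big\lfloor\log_2\frac{m+1}{m-r}\Big\rfloor\le\frac1{V(m,r)}\le\log_2\frac m{m-r}+5 .$$
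For $r=m-1$, which covers every positive definite $R$ up to scale,
$$\lfloor\log_2(m+1)\rfloor\le\frac1{V(m,m-1)}\le\lceil\log_2(m+1)\rceil .$$
In particular, $V(m,m-1)=1/k$ when $m=2^k-1$ and $k\ge2$.

*Proof:* See Appendix G.

## V. Numerical Illustration

The values below come from the formulas above, not from Monte Carlo runs.

### A. Parameters

The worst case of Proposition 1 is reached with one jammer of eigenvalue $\lambda\to\infty$. For $c\le\varphi$, the target lies in the direction of the jammer. For $c>\varphi$, the angle between their steering vectors is of order $\lambda^{-1/2}$. These are mainlobe configurations, in which the optimal SINR is itself reduced.

By unitary invariance, the law of the loss of the LR filter depends on such a scenario only through $\lambda$ and that angle. Proposition 1 therefore also holds if the scenarios are restricted to a half-wavelength uniform linear array. The upper bounds on $V_K$ and $V$, in contrast, use unrestricted signatures.

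### B. Performance of filters

| $K/m$ | 0.1 | 0.25 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|
| Limiting guarantee, LR filter | 0.303 | 0.532 | 0.640 | 0.500 | 0.333 | 0.091 |
| Limiting guarantee, best projector rule | 0.303 | 0.532 | 0.640 | 0.640 | 0.640 | 0.640 |
| Sample matrix inversion [3] | – | – | – | 0 | 0.500 | 0.900 |

The limiting guarantee of the LR filter is within 3 dB exactly for $1\le c\le c_+$, where $c_+\approx4.55$. This is the window $0.22\,m\lesssim K\le m$.

The effect does not require extreme powers. For $\lambda=100$ and a target in the jammer direction, Proposition 5 below gives a limiting loss of $0.67$ at $K=m/2$ and of $0.09$ at $K=10m$.

With a known covariance matrix, the ceiling falls slowly with the rank. It is $0.640$, $0.625$ and $0.594$ at $r/m=0$, $0.1$ and $0.25$.

## VI. Conclusion

For $r=o(m)$ in the large dimensional regime, the worst-case loss of a projection filter has two causes. Below $m/2$ snapshots, the shortage of data adds to the loss, and the LR filter is an optimal projector. From $m/2$ snapshots on, only the projector constraint matters. It costs 1.94 dB, and the LR filter loses more if it uses the extra data.

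Two questions remain open: the exact value of $V$ for general $r>m/4$, and the value of $V_K$ when $r$ is proportional to $m$.

## VII. Appendix

Subsection A rewrites the loss in whitened coordinates. Subsection B gives the limits of the QFs for arbitrary jammer powers, and Subsection C treats an arbitrary projector facing one strong jammer. Subsections D to G prove Propositions 1 to 4.

### A. Whitened form of the SINR loss

Put
$$T=R^{-1},\qquad A=R^{1/2}PR^{1/2},\qquad b=T^{1/2}a/\|T^{1/2}a\| .$$
The vector $b$ ranges over all unit vectors. The matrix $P$ is a projector if and only if $A$ is Hermitian and $ATA=A$. We call such an $A$ *admissible*. It satisfies
$$A^2=A+A(I-T)A.\tag{4}$$
With $S_\gamma(A)=2\gamma A-\gamma^2A^2$, Eq. (1) becomes
$$\rho=\frac{(b^HAb)^2}{\|Ab\|^2}=\max_{\gamma\ge0}\ b^HS_\gamma(A)\,b.\tag{5}$$
Consequently, for any random pair $(A,\gamma)$ and any number $\rho_0$,
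$$\mathbb E\,S_\gamma(A)\succeq\rho_0I\quad\Longrightarrow\quad\mathbb E\rho\ge\rho_0\ \text{ for every }a.\tag{6}$$

### B. Convergence of the QFs for arbitrary powers

Let $t_c=1/(1+\sqrt c)$, and define the continuous function
$$x(t)=\begin{cases}\dfrac{c}{(1-t)(1-t+ct)},&0\le t\le t_c,\\[2mm]1/t,&t_c\le t\le1.\end{cases}$$
Let $\mathcal E=\{\|W\|\le2\ell,\ \Pi W\Pi\succeq\Pi/2\}$. Its probability tends to one by (F1) and (F2).

***Proposition 5:*** Assume (As). Let $R\in\mathcal R_{m,r}$ vary arbitrarily with $m$, and let $A=R^{1/2}\hat\Pi^\perp R^{1/2}$. On $\mathcal E$, $\|A\|$ is bounded by a constant depending only on $c$. If $u$ is a vector of the eigenbasis whose eigenvalue $\lambda$ satisfies $1/\lambda\to t\in[0,1]$, then in probability
$$u^HAu\to x(t),\qquad\|Au\|^2\to x(t)+(1-t)x(t)^2 .$$

For finitely many fixed spikes, these limits follow from (4) and the overlaps of [15], [16], as in [8]. Here we need them along arbitrary sequences.

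*Proof:*

*Step 1: bounds.* For $\delta>0$, let
$$G_\delta=(W+\delta T)^{-1}=R^{1/2}(\hat R+\delta I)^{-1}R^{1/2}.$$
On $\mathcal E$, every vector $e$ satisfies
$$e^HWe\ge\tfrac14\|\Pi e\|^2-2\ell\|\Pi^\perp e\|^2,\qquad e^HTe\ge\|\Pi^\perp e\|^2.$$
Since $W+\delta T\succeq\epsilon W+\delta T$ for $0<\epsilon\le1$, a small $\epsilon$ gives $\|G_\delta\|\le C_\delta$ on $\mathcal E$, with $C_\delta$ depending only on $\delta$ and $c$.

The matrix $X^HX-Y^HY$ is positive semidefinite of rank at most $r$. So $\hat\lambda_{r+1}$ lies between the $(r+1)$-th and the first eigenvalue of $W$, and (F1) gives $\hat\lambda_{r+1}\to\ell$ in probability. For large $m$, almost surely $\hat\Pi^\perp=1_{[0,\hat\lambda_{r+1}]}(\hat R)$. Hence $A\preceq(1+\hat\lambda_{r+1})G_1$, which bounds $\|A\|$ on $\mathcal E$.

*Step 2: one column of $G_\delta$.* Work in the eigenbasis of $R$. Let $y$ be the row of $Y$ indexed by $u$, and let primes denote deletion of that index. Put $G'=(W'+\delta T')^{-1}$. The Schur complement and Woodbury formulas give
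$$\frac1{u^HG_\delta u}=\frac\delta\lambda+\frac{yMy^H}K,\qquad M=\delta\Big(\delta I+\frac{Y'^HT'^{-1}Y'}K\Big)^{-1}.$$
Here $0\preceq M\preceq I$ and $M$ is independent of $y$. Also, $Y'^HT'^{-1}Y'$ differs from $Y^HY$ by a matrix of rank at most $r+1=o(K)$. By (F1), with $z=-\delta$ in (2),
$$yMy^H/K\to1-c+c\delta g(-\delta)=1+c/\zeta$$
in probability. Therefore
$$u^HG_\delta u\to g_t(-\delta),\qquad g_t(z)=\frac{\zeta}{(\zeta+c)(1-t-t\zeta)}.\tag{7}$$

The other coordinates of $G_\delta u$ form the vector $-(u^HG_\delta u)\,G'Y'y^H/K$. Let $\Pi_0=\Pi(I-uu^H)$. Since $G'W'G'\preceq G'$,
$$\mathbb E\big[\|\Pi_0G'Y'y^H/K\|^2\ \big|\ Y'\big]\le r\|G'\|/K.$$
Moreover $\|G'\|\le\|G_\delta\|$ by interlacing. It follows that
$$\|\Pi_0G_\delta u\|=o_P(1).\tag{8}$$

*Step 3: the simple QF.* Let $\pi$ be the random measure with mass $\lambda|\hat u_k^Hu|^2/(1+\hat\lambda_k)$ at each $\hat\lambda_k$. Then
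$$u^HG_\delta u=\int\frac{1+s}{\delta+s}\,d\pi(s).$$
These integrands span a dense subspace of $C[0,\infty]$, because their derivatives at $\delta=1$ give all powers of $1/(1+s)$. By (7), $\pi$ converges weakly in probability to a finite measure $\pi_t$ on $[0,\infty]$ such that $\int\frac{1+s}{s-z}d\pi_t(s)=g_t(z)$.

Put $d\nu_t=(1+s)\,d\pi_t$ on $[0,\infty)$. If $t=0$, then $g_0=1+cg$, so $\nu_0=c\mu_c$. If $t>0$, then $g_t(z)\sim-1/(tz)$ at infinity, so $\nu_t$ has mass $1/t$. On $(\ell,\infty)$, the function $g_t$ is then real and analytic, except for a pole at $\zeta=1/t-1$ when $t<t_c$. Since $dz/d\zeta=1-c/\zeta^2$, this pole carries the mass $\chi(1/t-1)/t$.

In every case $\nu_t([0,\ell])=x(t)$. There is no atom at $\ell$, because $g_t(z)=O(|z-\ell|^{-1/2})$ there. Thus
$$u^HAu=\int_{[0,\hat\lambda_{r+1}]}(1+s)\,d\pi(s)\to x(t).$$

*Step 4: the structured QF.* Fix $\epsilon>0$. By the same density, there is a finite real combination $f(s)=\sum_j\alpha_j/(s+\delta_j)$ with $\int(1+s)^2(f-1_{[0,\ell]})^2d\pi_t<\epsilon$. Since $R\preceq\|G_1\|(\hat R+I)$,
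$$\Big\|\Big(A-\sum_j\alpha_jG_{\delta_j}\Big)u\Big\|^2\le\|G_1\|\int(1+s)^2\big(f-1_{[0,\hat\lambda_{r+1}]}\big)^2d\pi\le C_1\epsilon+o_P(1).$$
As $\epsilon$ is arbitrary, (8) gives $\|\Pi_0Au\|=o_P(1)$. Finally, by (4),
$$\|Au\|^2=u^HAu+(1-1/\lambda)(u^HAu)^2+\|(I-T)^{1/2}\Pi_0Au\|^2,$$
and the second limit follows. ∎

### C. An arbitrary projector facing one strong jammer

For $\theta\in(0,1]$, define
$$F_\theta(x,q)=\frac{(\theta x+(1-\theta)q)^2}{\theta x+(1-\theta)q+\theta x^2}.$$
Set $F_\theta=0$ where the denominator vanishes, and $F_\theta(\infty,q)=\theta$. Then $F_\theta$ is continuous on $[0,\infty]\times[0,1]$ and nondecreasing in $q$.

***Proposition 6:*** Let $m\to\infty$ and $R=I+(\lambda-1)uu^H$ with $\|u\|=1$. The triple $(u,\lambda,P)$ may be random, with $\lambda\to\infty$ in probability. Given this triple, let $v$ be uniform on the unit sphere of $u^\perp$, and take $b=\sqrt\theta\,u+\sqrt{1-\theta}\,v$. Then
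$$\rho=F_\theta(x,q)+o_P(1),\qquad x=u^HAu,\quad q=\operatorname{rank}(P)/m .$$

*Proof:* We have $x=\lambda\|Pu\|^2$ and $v^HAu=\sqrt\lambda\,v^HPu$. The conditional second moment of the latter is at most $x/(m-1)$, so $v^HAu=\sqrt x\,o_P(1)$. By (F4), $v^HAv=v^HPv=q+o_P(1)$. With $N=b^HAb$, Eq. (4) gives
$$\rho=\frac{N^2}{N+(1-1/\lambda)|u^HAb|^2},$$
where
$$N=\theta x+(1-\theta)q+(1+\sqrt x)\,o_P(1),\qquad u^HAb=\sqrt\theta\,x+\sqrt x\,o_P(1).$$
By compactness, it suffices to check the claim for deterministic vanishing errors and for $(x,q)$ converging in $[0,\infty]\times[0,1]$. If $x\to\infty$, both sides tend to $\theta$. If $\theta x+(1-\theta)q\to0$, both tend to $0$, since $\rho\le N$. The remaining case follows by continuity. ∎

### D. Guarantee of the LR filter

*Lower bound.* Choose
$$\gamma=\frac1{1+c}\ \ (c\le\varphi),\qquad\gamma=\frac{2(c-1)}{c^2+c-1}\ \ (c\ge\varphi).$$
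Let $U$ be unitary and diagonal in the eigenbasis of $R$. The map $Y\mapsto UY$ preserves the law of $Y$ and the event $\mathcal E$, and sends $A$ to $UAU^H$. Hence $\mathbb E[1_{\mathcal E}S_\gamma(A)]$ is diagonal.

Apply (6) with the random factor $\gamma1_{\mathcal E}$. For each $m$, pick $R$ and a diagonal entry within $1/m$ of the infimum of all such entries. Along any subsequence on which the corresponding $1/\lambda$ converges, Proposition 5 and bounded convergence apply. We obtain
$$\liminf\Gamma(\hat\Pi^\perp)\ge\min_{0\le t\le1}\sigma(t),\qquad\sigma(t)=2\gamma x-\gamma^2\big(x+(1-t)x^2\big),$$
where $x=x(t)$. Substitution gives $\sigma(0)=\Psi(c)$ and $\sigma(1)\ge\Psi(c)$. The latter is an equality for $c\ge\varphi$, and is equivalent to $c^2\le c+1$ otherwise.

Let $t\le t_c$ and $x_1=2/\gamma-1-c$. This equals $1+c$ on the first branch and $c/(c-1)$ on the second, so $x_1>1$. We have
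$$\sigma(t)-\sigma(0)=\gamma^2x^2\Big[t-\Big(1-\frac cx\Big)\Big(1-\frac{x_1}x\Big)\Big],\qquad\frac cx=(1-t)(1-t+ct).$$
The bracket is nonnegative in each of the three possible cases.

- If $x<c$, then $c>2$, since otherwise $c/x\le1-t^2$. For $c>2$ we have $c/x\le\frac c2(1-t^2)$, so $x\ge2\ge x_1$. The product is then nonpositive.
- If $x\ge c\ge1$, then $0\le1-c/x\le t$ and $1-x_1/x\le1$.
- If $c<1$, then $0\le1-c/x\le2t$. Moreover $x(t)$ increases on $[0,t_c]$, so $x\le1+\sqrt c\le2$ and $1-x_1/x\le1/2$.

For $t_c\le t\le1$, the function $\sigma(t)=1-(1-\gamma/t)^2$ is concave in $1/t$ and is at least $\Psi(c)$ at both ends. Thus $\min\sigma=\Psi(c)$.

*Upper bound.* Take one jammer with $\lambda=m$, and $b$ as in Proposition 6. By Propositions 5 and 6, $\mathbb E\rho\to F_\theta(c,1)$. The average over $b$ bounds the infimum over $a$ from above.

For $c\le\varphi$, take $\theta=1$, which gives $c/(1+c)$. For $c\ge\varphi$, take
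$$\theta=\frac1{1+\beta},\qquad\beta=\beta(c)=\frac{c(c^2-c-1)}{c^2-c+1}.\tag{9}$$
Then
$$F_\theta(x,1)=\frac{(x+\beta)^2}{(1+\beta)(x+\beta+x^2)},\tag{10}$$
and this equals $\Psi(c)$ at $x=c$. Proposition 1 follows. ∎

### E. Optimality among projector rules

Proposition 1 shows that the stated rule attains $\Psi(c_*)$, where $c_*=\max(c,2)$. For the converse, take $\beta=\beta(c_*)$ and $\theta$ as in (9). Then $\beta\ge2/3$, and the derivative of (10) in $x$ has the sign of $\beta-(2\beta-1)x$.

*Case $c\le2$.* Here $\beta=2/3$, so $F_\theta(x,q)\le F_\theta(2,1)=16/25$ for all $(x,q)$. Apply Proposition 6 with $\lambda=m$. It allows the law of $P$ to depend on $R$, so
$$V_K(m,r)\le V(m,r)\le V(m,1)\le16/25+o(1).\tag{11}$$

*Case $c>2$.* Consider any sequence of rules. Draw $h\sim\mathcal{CN}(0,I_m)$ and let $R=I+hh^H$. Then $\lambda=1+\|h\|^2\to\infty$ in probability, and $x\ge\|Ph\|^2$.

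Write $X=hf+Z$, where the row vector $f$ and the matrix $Z$ have independent standard Gaussian entries. Given $X$, $f$ and the auxiliary randomness, $P$ is fixed and $h$ is Gaussian with covariance $I/(1+\|f\|^2)$. By (F3), $(1+\|f\|^2)\|Ph\|^2$ conditionally dominates a sum of $\operatorname{rank}P$ independent unit exponential variables. Since $\|f\|^2/K\to1$ and $\operatorname{rank}P\le m$, Chebyshev's inequality gives
$$\mathbb P(x\le cq-\epsilon)\to0\quad\text{for every }\epsilon>0 .$$

On the set $\{x\ge cq\}$ we have $F_\theta(x,q)\le F_\theta(x,\min(1,x/c))$. The right side increases in $x$ on $[0,c]$. It decreases on $[c,\infty]$, because $\beta-(2\beta-1)x\le2-3\beta\le0$ there. Its maximum is therefore $F_\theta(c,1)=\Psi(c)$.

By Proposition 6, the mean loss averaged over $(h,v)$ is at most $\Psi(c)+o(1)$. This average bounds $\Gamma(P)$, which proves Proposition 2. ∎

### F. Known covariance matrix and proportional rank

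Let $\kappa=r/n\le1/3$, and let $\eta$ and $\Phi$ be given by (3). Then $\eta\in[1.55,2]$. Put
$$\gamma_0=\frac\eta{1+\eta^2}\in[0.4,\,0.456],\qquad w_0=\eta\gamma_0,\qquad\theta=1-\gamma_0,$$
and define
$$J_1(w,\gamma)=w(2-\gamma-w),\qquad J_2(w,\gamma)=\gamma(2-\gamma-\kappa w),\qquad J=\theta J_1+(1-\theta)J_2 .$$
Substitution shows that $J_1=J_2=\Phi$ and $\nabla J=0$ at $(w_0,\gamma_0)$. The quadratic $J$ is concave, because
$$4\theta(1-\theta)-(\theta+(1-\theta)\kappa)^2=\frac{4(\eta-1)(\eta^2-\eta+1)}{\eta^2(1+\eta^2)}\ge0 .$$
Hence
$$J\le\Phi\quad\text{on }\mathbb R^2.\tag{12}$$

*1) Construction in a plane.* Consider the plane spanned by $u=u_i$, $i\le r$, with eigenvalue $\lambda$, and a unit vector $v$ in the range of $\Pi^\perp$. Call *scores* of an admissible block $A$ the two diagonal entries of $S_{\gamma_0}(A)$ in the basis $(u,v)$. Let
$$k_0=\gamma_0+w_0\ge1,\qquad\Phi'=\gamma_0(2-k_0).$$
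Then $\Phi=w_0(2-k_0)$ and $\Phi+\Phi'\le1$. We construct a random block whose mean scores are at least $(\Phi,\Phi')$, using two kinds of blocks.

- The full block $\operatorname{diag}(\lambda,1)$ has scores $1-(1-\gamma_0\lambda)^2$ and $1-(1-\gamma_0)^2$.
- For $e=\sqrt p\,u+\sqrt{1-p}\,v$, the block $ee^H/(e^HTe)$ has scores $k(2-k)\cdot(p,1-p)$, where $k=\gamma_0/(1-p+p/\lambda)$.

Suppose $\lambda\ge4.02$. Take the second kind with $p=\eta/(1+\eta)$, so that $k=k_0/(1+\eta/\lambda)$. The scores are at least $(\Phi,\Phi')$ whenever $2-k_0\le k\le k_0$, that is, whenever
$$\lambda\ge1+\frac{\eta^2}2+\frac1{\eta-1}.$$
The right side is convex in $\eta$ and is below $4.02$ at $\eta=1.55$ and at $\eta=2$. So the condition holds.

Suppose $\lambda<4.02$. The second score of the full block is at least $\max(\Phi,\Phi')$. If its first score is at least $\Phi$, use that block. Otherwise $\gamma_0\lambda>1$, and its two scores sum to at least
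$$2-(1-\gamma_0)^2-(4.02\,\gamma_0-1)^2\ge1 .$$
The last inequality follows by concavity from the values at $\gamma_0=0.4$ and $\gamma_0=0.456$.

Now take the second kind with $p=(1-\gamma_0)/(1-1/\lambda)<1$. It has $k=1$, so its scores sum to $1$, and its first score is $p>0.72>\Phi$. Some random mixture of the two blocks has mean first score exactly $\Phi$. Its mean second score is then at least $1-\Phi\ge\Phi'$.

*2) Lower bound.* Draw a uniformly distributed orthonormal family $v_1,\dots,v_r$ in the range of $\Pi^\perp$. Independently, choose a block as above for each plane $(u_i,v_i)$. Let $A$ be the direct sum of these blocks and of the identity on the remaining space. It is admissible.

The off-diagonal terms of $S_{\gamma_0}(A)$ have mean zero, and its mean entry at each $u_i$, $i\le r$, is at least $\Phi$. On the range of $\Pi^\perp$, its mean is a scalar at least
$$(1-\kappa)\gamma_0(2-\gamma_0)+\kappa\Phi'=J_2(w_0,\gamma_0)=\Phi .$$
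Thus
$$\mathbb E\,S_{\gamma_0}(A)\succeq\Phi I,\tag{13}$$
and (6) gives $V(m,r)\ge\Phi$.

*3) Upper bound.* It suffices to show that $V\le\Phi+o(1)$ along sequences on which $r$ is bounded or tends to infinity. The bounded case follows from (11).

Let $r\to\infty$, and take $T=\Pi^\perp+t\Pi$ with $t=1/m$. Let $b=\sqrt\theta\,b_1+\sqrt{1-\theta}\,b_2$, where $b_1$ and $b_2$ are independent and uniform on the unit spheres of the ranges of $\Pi$ and $\Pi^\perp$. Then
$$D=\mathbb E\,bb^H=\frac\theta r\Pi+\frac{1-\theta}n\Pi^\perp .$$

Fix an admissible $A$. For $\gamma>0$, the truncation $A_\gamma=A\,1_{[0,2/\gamma]}(A)$ is also admissible, as one sees by multiplying $ATA=A$ on both sides by the spectral projector. Moreover
$$S_\gamma(A)\preceq S_\gamma(A_\gamma)=\phi_\gamma(A),\qquad\phi_\gamma(s)=(2\gamma s-\gamma^2s^2)_+,$$
and $\phi_\gamma$ has total variation $2$. Let $E_k$ project onto the first $k$ vectors of an ordered eigenbasis of $A$. Summation by parts in (5) gives
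$$\rho\le\sup_{\gamma>0}\operatorname{tr}\big(DS_\gamma(A_\gamma)\big)+2\max_k\big|b^HE_kb-\operatorname{tr}(DE_k)\big|.\tag{14}$$

Each $b^HE_kb$ has variance $O(1/r)$, by (F4) and the bound $\mathbb E|b_1^HE_kb_2|^2\le1/n$. Both sequences in the last term of (14) increase with $k$, and the second has increments at most $1/r$. Using a grid of $O(1/\epsilon)$ indices, the mean of that term is $O(\epsilon+1/r+1/(\epsilon\sqrt r))$. It therefore tends to zero uniformly in $A$.

It remains to bound the trace. Let $w_1,\dots,w_r\in[0,2]$ be the eigenvalues of $\gamma\Pi A_\gamma\Pi$ on the range of $\Pi$. Let $d=\operatorname{tr}(\Pi^\perp A_\gamma)$, which lies in $[0,n]$ because $A_\gamma\preceq R$. Eq. (4) gives
$$\operatorname{tr}\big(\Pi S_\gamma(A_\gamma)\big)=\sum_j\big(J_1(w_j,\gamma)+tw_j^2\big),$$
$$\operatorname{tr}\big(\Pi^\perp S_\gamma(A_\gamma)\big)=\gamma(2-\gamma)d-(1-t)\gamma^2\|\Pi A_\gamma\Pi^\perp\|_F^2,$$
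$$\gamma^2\|\Pi A_\gamma\Pi^\perp\|_F^2=\sum_j(\gamma w_j-tw_j^2).$$
For $\gamma\le2$, it follows that
$$\operatorname{tr}\big(DS_\gamma(A_\gamma)\big)\le\frac1r\sum_jJ(w_j,\gamma)+O(t).$$
For $\gamma>2$, the second trace is nonpositive and $J_1\le1$, so the bound is $\theta+O(t)=J(1,0)+O(t)$. By (12), both bounds are at most $\Phi+O(t)$.

Thus the average of $\rho$ over $b$ is at most $\Phi+o(1)$, uniformly over all projectors. This proves Proposition 3. ∎

### G. Known covariance matrix and arbitrary rank

*1) Construction.* If a projector $Q$ satisfies $QTQ=\tau Q$ with $\tau>0$, then $Q/\tau$ is admissible and $S_\tau(Q/\tau)=Q$. Such projectors come from the pairing of eigenvectors used for higher-rank numerical ranges [17], which we recall.

Let a compression of $T$ have dimension $d$ and eigenvalues $\tau_1\ge\dots\ge\tau_d$, and put $\tau=\tau_{\lceil d/2\rceil}$. For $i\le d/2$, the plane of eigenvectors $i$ and $d+1-i$ contains a unit vector on which the QF of $T$ equals $\tau$. Take these vectors, together with the middle eigenvector if $d$ is odd. They span a space of dimension $\lceil d/2\rceil$ on which $T$ compresses to $\tau I$.

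Repeat this step on the orthogonal complement. This splits $\mathbb C^m$ into $L=\lceil\log_2(m+1)\rceil$ orthogonal subspaces of this kind. Choosing one uniformly at random gives $\mathbb E\,S_\gamma(A)=I/L$. Hence $1/V\le\lceil\log_2(m+1)\rceil$.

For the rank-dependent bound, apply the step inside the range of $\Pi$ only. After $L\le\lceil\log_2(3m/n)\rceil$ steps, the remainder has dimension at most $n/3$. Let $\mathcal W$ be the sum of this remainder and the range of $\Pi^\perp$. Then (13) applies to the compression of $T$ to $\mathcal W$, with $\Phi\ge1/2$. If the remainder is trivial, take the identity and $\gamma=1$ instead. An admissible matrix on $\mathcal W$, extended by zero, is admissible for $T$.

Use this construction with probability $2/(L+2)$, and each of the $L$ subspaces with probability $1/(L+2)$. Then $\mathbb E\,S_\gamma(A)\succeq I/(L+2)$, and $L+2\le\log_2(m/n)+5$.

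*2) Converse.* In this paragraph the noise directions come first. Let $T_\epsilon=\operatorname{diag}(t_1,\dots,t_m)$, with $t_i=1$ for $i\le n$ and $t_i=\epsilon^{i-n}$ for $i>n$. Define nonincreasing weights by
$$d_i=\frac1n\quad(i<n),\qquad d_i=\frac1{2^ln}\quad(2^ln\le i<2^{l+1}n,\ l\ge0).$$
For $j\ge n$ we have $d_{2j}+d_{2j+1}=d_j$, so $d_j+\dots+d_{2j-1}=1$ by induction. With $j'=\max(j,n)$, it follows that
$$d_j+\dots+d_{j+j'-1}\le1\quad\text{for all }j\ge1.\tag{15}$$
Each complete dyadic block has weight one, so
$$\Delta=\sum_{i\le m}d_i\ge\Big\lfloor\log_2\frac{m+1}n\Big\rfloor .$$
Let $b$ have coordinates of modulus $\sqrt{d_i/\Delta}$, with independent uniform phases. We show that $\limsup_{\epsilon\to0}\sup_A\mathbb E_b\rho\le1/\Delta$, which gives $V\le1/\Delta$.

Take any sequence $\epsilon\to0$ and nonzero matrices $A_\epsilon$ admissible for $T_\epsilon$. Put $s=1/\|A_\epsilon\|$. Along a subsequence, $sA_\epsilon\to B\ne0$. Let $Q$ be the projector onto the range of $B$, and let $k$ be its rank. Almost surely $Bb\ne0$, so
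$$\rho\to\frac{(b^HBb)^2}{\|Bb\|^2}\le\|Qb\|^2.$$

Let $Q_\epsilon$ be the spectral projector of $A_\epsilon$ for its $k$ largest eigenvalues. Then $Q_\epsilon\to Q$. By admissibility, the compression of $T_\epsilon$ to the range of $Q_\epsilon$ is the inverse of the restriction of $A_\epsilon$. Hence, for a constant $C_0$,
$$sQ_\epsilon\preceq Q_\epsilon T_\epsilon Q_\epsilon\preceq C_0\,sQ_\epsilon.\tag{16}$$

Let $j$ be the first index with $Q_{jj}>0$. The right inequality in (16), applied to the $j$-th column of $Q_\epsilon$, gives $t_j=O(s)$. If $k>j'$, the range of $Q_\epsilon$ contains a unit vector whose first $j'$ coordinates vanish. On that vector, the QF of $T_\epsilon$ is at most $\epsilon t_j=o(s)$. This contradicts the left inequality in (16), so $k\le j'$.

The diagonal entries of $Q$ lie in $[0,1]$, vanish before index $j$, and sum to at most $j'$. By (15),
$$\mathbb E_b\|Qb\|^2=\frac1\Delta\sum_id_iQ_{ii}\le\frac1\Delta .$$
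Bounded convergence completes the proof of Proposition 4. ∎
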